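# Dissimilar Sources Can Be Better: Minimax Rates for Hierarchical Active Transfer Learning under Random Cluster Flips

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the error bound for *Hierarchical Active Transfer Learning* (HATL) can be improved when source and target disagree at random. A given cluster tree has a hidden pruning with at most $k$ clusters, which is pure up to error $\eta$ in both domains. The tree, the pruning and the target labels are arbitrary. The source flips the label of each cluster independently with probability $\lambda\in(0,1/2]$, and the $\mathcal H\Delta\mathcal H$ distance between the two pools is at most $2d$. For $k\ge128$ and $4k\le q\le 2^{k/8}$ target queries, we show that the minimax expected label imputation error is, up to logarithmic factors,

$$\eta+\lambda x^{1+\gamma}+\min\{d\,x^{\gamma},\ d^{\gamma}x\},\qquad x=\frac kq,\quad \gamma=\log_2\frac1{1-\lambda}.$$

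When $\eta=d=0$ and $\lambda$ is fixed, the exact order is $x^{1+\gamma}/\log(1/x)$. The exponent *increases* with the disagreement between the domains. It is largest for a source whose labels are independent of the target's, and such a source roughly squares the error attainable from target queries alone.

## 1 Introduction

Transfer learning is usually explained by similarity. The more often the source and target labels agree, the more the source should help. Kale et al. [1] build on this view in HATL, which imputes target labels from a cluster tree shared by both domains. Their Theorem 4.1 concerns a tree that has a pruning with $k$ clusters and error $\eta$. With a number of queries that scales as $k/\eta$, it bounds the target error by $\widetilde O(\eta)$, a sampling term, and a multiple of

$$\tfrac12 d_{\mathcal H\Delta\mathcal H}+\varepsilon^*_{\mathrm{ST}}.$$

These two quantities measure the differences between the marginals and between the labeling functions.

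Their paper also considers domains that have the same clusters but opposite labels, and concludes that HATL needs similar labeling functions. That example leaves a question open. A source with the wrong labels still shows *where* labels change. How much is this information worth to the best possible learner?

In this paper, we answer the question for a source that flips each cluster's label independently with probability $\lambda$. We prove upper and lower bounds that match up to logarithmic factors over the range of budgets stated in the abstract. They have three consequences.

* Both domain terms in the HATL bound can be made to decay with the budget, at rates that we determine.
* If $\lambda=1/2$ and $d\le\sqrt\eta$, then $\widetilde O(k/\sqrt\eta)$ queries give error $O(\eta)$. Queries drawn uniformly at random need $\Omega(k/\eta)$.
* If $\eta=d=0$, then of two sources with fixed positive flip probabilities, the *less* similar one has the smaller minimax error once $q/k$ is large enough.

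The paper is organized as follows. Section 2 reviews related work, and Section 3 introduces the model and the algorithm. Section 4 states the main results and proves the upper bound. Section 5 constructs the synthetic instances that give the lower bound. We conclude in Section 6.

## 2 Related Work

[2] introduces hierarchical sampling, and [1] extends it to two domains using the adaptation bounds of [3]. Both guarantees use a number of queries proportional to $1/\eta$. For worst-case labelings this is nearly unavoidable. [6] shows that active learning offers little improvement for classes that contain many small, disjoint alternatives, as classes of prunings can. [12] gives query bounds for recovering a pruning, but it uses pairwise queries and has no source domain.

[4] proves that adaptation without target labels can fail when either the distance or the combined risk is large. [5] gives minimax rates for passive samples from both domains, and finds that under its conditions the better of the two samples already attains the optimal rate. Recent work [11] identifies regression problems in which two samples together beat either one. [10] gives generalization guarantees for active adaptation when the domains share their conditional label distribution. In these positive results, the source carries information about the target's label values. In our extreme case $\lambda=1/2$, its labels are fair coins whatever the target labels are.

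The closest earlier idea comes from automata learning. [8] studies an adversarial automaton with randomly labeled states, and [7] shows that random auxiliary state labels help a learner that makes queries. The principle that random labels expose hidden structure is theirs. Perturbing an adversarial instance is also the premise of smoothed analysis, which [9] applies to decision trees by perturbing the input distribution. To our knowledge, the rates below, their dependence on domain distance, and the reversal in the ranking of sources are new.

## 3 The Proposed Framework

We define the model in **Section 3.1**, give a subroutine in **Section 3.2**, and describe the learner in **Section 3.3**. Logarithms are to base 2.

**3.1 Notation:** Let $T$ be a binary tree in which every internal node has two children. Its leaves are a source pool $\mathcal X_{\mathrm S}$ and a target pool $\mathcal X_{\mathrm T}$. We identify a node with the set of points below it. A *pruning* is a partition of the leaves into nodes. Let $\nu$ and $\mu$ be the uniform distributions on $\mathcal X_{\mathrm S}$ and $\mathcal X_{\mathrm T}$.

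Let $\mathcal H$ contain the $\pm1$ labelings that are constant on each node of some pruning of size at most $k$. We assume that, for some $d\in[0,1]$,

$$\tfrac12d_{\mathcal H\Delta\mathcal H}=\max_{h,h'\in\mathcal H}\big|\mu(h\ne h')-\nu(h\ne h')\big|\le d.$$

Since imputation is a transductive task, we measure this distance on the pools. ([1] uses the underlying distributions and nearest neighbor extensions of the prunings.)

**Definition 3.1.** (Random cluster flips) *An adversary chooses $T$, the pools, a pruning $P^*$ with at most $k$ nodes, called* clusters, *and a label $y_c\in\{\pm1\}$ for each cluster $c$. Independent signs $\xi_c$ are then drawn, with $\Pr[\xi_c=-1]=\lambda\in(0,1/2]$. Target points of $c$ receive the label $y_c$, and source points receive $y_c\xi_c$. Finally, having seen the signs, the adversary may* corrupt *the labels of up to an $\eta$ fraction of each pool, where $\eta\in[0,1]$. The resulting labelings are $f_{\mathrm T}$ and $f_{\mathrm S}$.*

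The learner sees $T$, the pools and $f_{\mathrm S}$. It adaptively queries $f_{\mathrm T}$ and outputs a labeling $\hat y$, whose error is $\mu(\hat y\ne f_{\mathrm T})$. Let $\mathcal E=\mathcal E(k,q,\lambda,d,\eta)$ be the minimax expected error among learners that make at most $q$ queries in expectation. Expectations are over the signs and the learner's coins.

The parameter $\lambda$ plays the role of the combined risk $\varepsilon^*_{\mathrm{ST}}=\min_{h\in\mathcal H}[\nu(h\ne f_{\mathrm S})+\mu(h\ne f_{\mathrm T})]$. If $\eta=d=0$, the triangle inequality shows that $\varepsilon^*_{\mathrm{ST}}$ is the mass of the flipped clusters, which has mean $\lambda$. Throughout, we write

$$\gamma=\log\frac1{1-\lambda}\in(0,1],\qquad \Phi(x)=\lambda x^{1+\gamma}+\min\{dx^\gamma,d^\gamma x\}.$$

Note that $\Phi(1)=\lambda+d$ and that $\Phi(x)\le\Phi(tx)\le t^2\Phi(x)$ for $t\ge1$.

We lay the data out on a line by ordering the leaves from left to right. With $N=|\mathcal X_{\mathrm T}|$, the $i$th target point *owns* the interval $[(i-1)/N,i/N)$, so that $\mu$ becomes length. A source point preceded by exactly $i$ target points has *position* $i/N$. Each cluster then owns an interval $[p,p')$, possibly empty, and its source points have positions in $[p,p']$.

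**3.2 Probing a Set of Points:** **Algorithm 1** selects a small subset of a nonempty set $U$ of target points, without looking at any labels.

---

**Algorithm 1** *Probe*$(U,\ell,b)$, for integers $\ell\ge0$ and $b\ge1$

1. **if** $\ell=0$ or $|U|\le b$ **then return** the leftmost $\min\{b,|U|\}$ points of $U$
2. $v\leftarrow$ a deepest node with $|U\setminus v|<b$; let $v_1,v_2$ be its children
3. **return** $(U\setminus v)\cup\mathit{Probe}(U\cap v_1,\ell-1,b)\cup \mathit{Probe}(U\cap v_2,\ell-1,b)$

---

On **line 2** we have $|U\cap v|\ge2$, so $v$ is not a leaf. Since $v$ is deepest, $|U\setminus v_i|\ge b$ for both children. In particular, both recursive calls receive nonempty sets.

For an integer $L\ge2$, let $Q(U)$ consist of the leftmost and rightmost points of $U$, together with

$$\bigcup_{a=0}^{L}\mathit{Probe}(U,L-a,2^a).$$

The term $a=L$ ensures that $Q(U)=U$ whenever $|U|\le2^L$.

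**3.3 Transferring Boundaries:** **Algorithm 2** uses the source only to decide where to look more closely. It never copies a source label. An interval of *level* $h$ is a dyadic subinterval of $[0,1)$ of length $2^{-h}/K$.

---

**Algorithm 2** Boundary Transfer

**Input:** tree $T$; source labels; target oracle; integers $k$, $H\ge1$ and $L\ge2$

1. $K\leftarrow$ the least power of two with $K\ge k$; $\ w\leftarrow2^{-H}/K$; $\ r\leftarrow1+\lceil\log H\rceil$
2. Draw a sample $\mathcal S$ of $1/w$ independent points from $\nu$
3. *Visit* each interval of level $0$

*Visit*$(I)$:

4. **if** $I$ has level $H$ **then** query the owner of a uniform point of $I$, give $I$ that label, and **return**
5. **for** each of $r$ independent *trials* **do**
6. &emsp;draw $z_1,\dots,z_{\mu(I)/w}$ independently and uniformly from $I$
7. &emsp;**for** $n=1,2,4,\dots,\mu(I)/w$, query $Q(U_n)$, where $U_n$ is the set of owners of $z_1,\dots,z_n$
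8. **if** all these answers equal some $y$, and all points of $\mathcal S$ positioned in $I$ have the same source label, **then** *accept* $I$ with label $y$
9. **else** *reject* $I$ and *Visit* both of its halves

**Output:** for each target point, the label found at a uniformly random place in the interval that it owns

---

The expected error of the output is the expected length of the mislabeled part of $[0,1)$, so we analyze that length.

**Discussion.** With $q$ queries, a learner can sweep the line finely enough to find every cluster of mass well above $1/q$. It can also explore about $\log(q/k)$ levels below every split that it has detected. A cluster that escapes both searches is small and lies at the end of a long undetected path. Every step of this path has a sibling that contains another cluster, and a single flip among those clusters can reveal the path. All of them stay unflipped with probability about $(1-\lambda)^{\log(q/k)}=(k/q)^\gamma$.

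Two things complicate this picture. Some clusters have too few source points to reveal anything, and corrupted labels can both hide paths and invent them. The parameter $b$ in *Probe* handles the first problem. The random prefixes and the dyadic recursion handle the second.

## 4 Theoretical Analysis

We begin by stating our main result.

**THEOREM 4.1.** *There are absolute constants $c_0,C_0>0$ with the following property. In the model of Definition 3.1, let $q\ge4k$ and $x=k/q$. Then*

$$\mathcal E\le C_0\left(\eta+\Phi(x)\log^8\frac1{\Phi(x)}\right).$$

*If in addition $k\ge128$ and $q\le2^{k/8}$, then*

$$\mathcal E\ge c_0\left(\eta+\frac{\Phi(x)}{\log(1/x)}\right).$$

The rate has three terms. The first is the impurity of $P^*$. The second, $\lambda x^{1+\gamma}$, takes the place of the combined risk in the HATL bound. The third, $\min\{dx^\gamma,d^\gamma x\}$, takes the place of the distance. At $x=1$ their sum is the familiar $\eta+\lambda+d$.

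Some upper limit on $q$ is needed for the lower bound, because a pruning of size $k$ reaches depth at most $k-1$. The logarithm in the lower bound is also needed, as our second result shows.

**THEOREM 4.2.** *Let $\eta=d=0$, $q\ge4k$ and $x=k/q$. A deterministic learner that makes a single batch of at most $q$ queries has expected error at most $24\lambda^{-2}x^{1+\gamma}/\log(1/x)$. Hence, for fixed $\lambda$, $k\ge128$ and $4k\le q\le2^{k/8}$,*

$$\mathcal E=\Theta_\lambda\!\left(\frac{x^{1+\gamma}}{\log(1/x)}\right).$$

We prove the upper bound of **Theorem 4.1** next. The lower bound is proved in **Section 5**, and the learner for **Theorem 4.2** is given in **Appendix 7**.

**4.1 Proof of the upper bound:** We first show that *Probe* can miss a cluster only by meeting many others.

**LEMMA 4.1.** *Let $R=\mathit{Probe}(U,\ell,b)$. Then $\min\{b,|U|\}\le|R|\le(2^{\ell+1}-1)b$. Suppose that some cluster meets $U$ but not $R$. Then for every set $W$ of fewer than $b$ points, $R\setminus W$ meets at least $\ell+1$ clusters.*

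*Proof.* We use induction on $\ell$. If **line 1** applies, the size bounds are clear. If a cluster is also missed, then $\ell=0$ and $|R|=b$, so $R\setminus W$ is nonempty.

Otherwise, let $R_1,R_2$ be the results of the recursive calls. Then $|R|\le b+2(2^\ell-1)b=(2^{\ell+1}-1)b$. Moreover,

$$|R\setminus v_1|=|U\setminus v|+|R_2|\ge\min\{b,|U\setminus v_1|\}=b,$$

and likewise for $v_2$. This also gives $|R|\ge b$.

A missed cluster must meet $v$, because $U\setminus v\subseteq R$. It cannot contain $v$, because $R$ meets $v$. So it lies inside a child, say $v_1$, and every cluster is either inside $v_1$ or disjoint from it. By induction, $R_1\setminus W$ meets at least $\ell$ clusters inside $v_1$. Since $|R\setminus v_1|\ge b>|W|$, the set $R\setminus W$ meets another cluster outside $v_1$. ∎

From here on, we run **Algorithm 2** with $\eta\le2^{-H}$ and put $\theta=2^{-L}$. We imagine that the trials of all intervals are drawn in advance, each as an infinite sequence of which the algorithm uses a prefix. Call an interval *split* if it overlaps the intervals of two clusters. Any family of disjoint intervals has fewer than $k$ split members.

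**LEMMA 4.2.** *The expected number of queries is at most $C_1k2^LH^3r^2$, for an absolute constant $C_1\ge1$.*

*Proof.* An interval $I$ can be rejected only for one of four reasons:

1. It is split.
2. It holds source points of two clusters.
3. It holds a corrupted point of $\mathcal S$.
4. One of the draws used in its trials lands on a corrupted target point.

On each level, each of the first two reasons applies to fewer than $k$ intervals, because clusters are contiguous in the leaf order. The last two apply to at most $\eta/w\le K$ and $r\eta/w\le rK$ intervals in expectation. So the expected number of visits is $O(krH)$.

A visit queries at most $r(H+1)$ sets $Q(U_n)$, or a single point. Each set has size at most $\min\{2^H,\,2+(L+1)2^{L+1}\}=O(H2^L)$. ∎

To bound the error, we separate the clusters that the source can reveal from the rest.

**Definition 4.1.** *A cluster $c$ is* covered *if $\nu(c)\ge\mu(c)/2$. A covered cluster is* spoiled *if $\mathcal S$ contains no uncorrupted point of it. Let $V$ be the set of target points in uncovered clusters. Let $B$ be the set of target points that are corrupted or lie in spoiled clusters.*

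The set $V$ is deterministic. The set $B$ is random, but it is independent of the trials.

**LEMMA 4.3.** *We have $\mu(V)\le2d$ and $\mathbb E\,\mu(B)\le5\cdot2^{-H}$.*

*Proof.* The union of the uncovered clusters is the disagreement region of a member of $\mathcal H$ and a constant labeling. Its target mass exceeds its source mass by at least $\mu(V)/2$. This gives the first claim.

For the second, condition on the labels and let $s_c$ be the uncorrupted source mass of $c$. We use the inequality $s(1-s)^n\le1/n$ for $s\in[0,1]$. The expected target mass of the spoiled clusters is at most

$$\sum_c2\nu(c)(1-s_c)^{1/w}\le2\sum_c(\nu(c)-s_c)+2\sum_cs_c(1-s_c)^{1/w}\le2\eta+2kw.$$

Now add the corrupted target mass, and use $\eta\le2^{-H}$ and $kw\le2^{-H}$. ∎

Fix an interval $I$ of level less than $H$ and a label $y$. Let $m=m(I,y)$ be the length of the part of $I$ owned by clusters with $y_c=-y$. This number is deterministic, and we assume that it is positive.

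In one trial for $I$, let $J$ be the index of the first draw that lands in that part. Let $n^*$ be the least power of two with $n^*\ge J$. For every positive integer $t$ and every fixed set $F$,

$$m\Pr[J>t]\le\frac{\mu(I)}t,\qquad m\,\mathbb E\,\#\{i\le n^*:z_i\in F\}\le2\mu(F\cap I).\tag{4.1}$$

The first inequality is again $s(1-s)^t\le1/t$. For the second, $i\le n^*$ implies $J>\lfloor i/2\rfloor$, and this event is independent of $z_i$. The expected count is therefore at most

$$\frac{\mu(F\cap I)}{\mu(I)}\sum_{i\ge1}\left(1-\frac m{\mu(I)}\right)^{\lfloor i/2\rfloor}\le\frac{2\mu(F\cap I)}m.$$

Call the trial *sound* for $(I,y)$ if $n^*\le\mu(I)/w$ and none of $z_1,\dots,z_{n^*}$ lies in $B$. Let $A$ count how many of these $n^*$ draws lie in $V$. The next lemma is where the random flips enter.

**LEMMA 4.4.** *Conditional on the draws of the trial, the probability that it is sound and that $I$ is accepted with label $y$ is at most*

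$$8\theta^\gamma(\lambda+A^\gamma)\,\mathbb 1\{J>2^L\}.$$

*Proof.* Suppose that both events occur. Put $U=U_{n^*}$, and let $c^*$ be the cluster of $z_J$. The points of $Q(U)$ are uncorrupted and were all answered with $y$. So every cluster that meets $Q(U)$ has $y_c=y$, and $c^*$ does not meet $Q(U)$. This forces $|U|>2^L$, and hence $J>2^L$.

Call a cluster *inner* if it meets $U$ but contains neither its leftmost nor its rightmost point. The cluster $c^*$ is inner. An inner cluster has draws on both sides of it, so all of its source points are positioned in $I$.

No cluster that meets $U$ is spoiled. Thus each covered inner cluster has an uncorrupted point of $\mathcal S$ in $I$. Since $I$ was accepted, $y_c\xi_c$ takes the same value on all covered inner clusters.

Let $\mathcal C$ be the set of covered inner clusters that meet $Q(U)$, and let $j=|\mathcal C|$. We conclude that the signs $\xi_c$ agree on $\mathcal C$. If $c^*$ is covered, its sign is the opposite one. The objects $\mathcal C$, $c^*$ and $A$ are determined by the draws, and so is the fact that $c^*$ misses $Q(U)$. The signs are independent of the draws. There are three cases.

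*Case $A=0$.* Every cluster that meets $U$ is covered. **Lemma 4.1** with $(\ell,b)=(L,1)$ gives $j\ge L-1\ge1$. The required pattern of signs has probability

$$(1-\lambda)^j\lambda+\lambda^j(1-\lambda)\le2\lambda(1-\lambda)^{L-1}\le4\lambda\theta^\gamma.$$

*Case $1\le A<2^L$.* Let $a$ be the least integer with $2^a>A$, so that $a\le L$ and $2^a\le2A$. **Lemma 4.1** with $(\ell,b)=(L-a,2^a)$ and $W=U\cap V$ gives $j\ge L-a-1$. The signs agree on $\mathcal C$ with probability at most

$$(1-\lambda)^{j-1}\le(1-\lambda)^{L-a-2}\le4(2^a\theta)^\gamma\le8(A\theta)^\gamma.$$

*Case $A\ge2^L$.* The claimed bound exceeds one. ∎

**LEMMA 4.5.** *The expected error of Algorithm 2 is at most $69\cdot2^{-H}+64\,rH\,\Phi(\theta)$.*

*Proof.* At an additive cost of $\eta$, we may measure error against the uncorrupted labels $y_c$. On level $H$, split intervals contribute at most $kw$. An unsplit interval on that level is mislabeled only if its query is corrupted, so these intervals contribute at most $\eta$ in expectation. Together these terms are at most $3\cdot2^{-H}$.

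The remaining error is the sum of $m(I,y)$ over the accepted pairs $(I,y)$. Define

$$\beta_I=2\mu(B\cap I)+w\,\mathbb 1\{I\text{ is split}\},\qquad\beta=2\mu(B)+kw.$$

Over any family of disjoint intervals, $\sum_I\beta_I\le\beta$. By **Lemma 4.3**, $\mathbb E\beta\le11\cdot2^{-H}$. If $I$ is not split and $m>0$, then $J=1$. So by (4.1), conditional on $B$, each trial is independently unsound with probability at most $\beta_I/m$.

Every accepted pair belongs to at least one of three groups.

*Pairs with $m\le4\beta_I$.* Accepted intervals are disjoint, so these contribute at most $4\beta$.

*Pairs with $m>4\beta_I$ and no sound trial.* Conditional on $B$, such a pair contributes in expectation at most

$$m(\beta_I/m)^r\le\beta_I4^{-(r-1)}\le\beta_I/H.$$

Summing over both labels and all $H$ levels gives at most $2\beta$.

*Pairs with a sound trial.* Fix a level, a label and a trial number. Put $\tau_I=\mu(V\cap I)$. By (4.1),

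$$m\Pr[J>2^L]\le\theta\mu(I),\qquad m\,\mathbb EA\le2\tau_I.$$

Using $A^\gamma\le A$ for one bound and Hölder's inequality for the other, we obtain

$$m\,\mathbb E\big[A^\gamma\mathbb 1\{J>2^L\}\big]\le\min\big\{2\tau_I,\ (2\tau_I)^\gamma(\theta\mu(I))^{1-\gamma}\big\}.$$

On a single level, $\sum_I\mu(I)=1$ and $\sum_I\tau_I\le2d$. By **Lemma 4.4** and a second use of Hölder's inequality, the expected contribution is at most

$$8\theta^\gamma\Big(\lambda\theta+\min\{4d,(4d)^\gamma\theta^{1-\gamma}\}\Big)\le32\,\Phi(\theta).$$

There are $2rH$ choices of level, label and trial number. Adding the three groups proves the lemma. ∎

Finally, we choose the parameters.

*Proof of the upper bound in Theorem 4.1.* Note that $\Phi(x)\le\frac32x\le\frac38$. Let $H=\lfloor\log(1/\max\{\eta,\Phi(x)\})\rfloor$. If $H=0$, then $\eta>1/2$ and there is nothing to prove. Otherwise, put $\Lambda=C_1H^3r^2$, and let $L$ be the largest integer with $k2^L\Lambda\le q$.

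If $L\ge2$, we run **Algorithm 2**, which respects the budget by **Lemma 4.2**. Since $\theta<2\Lambda x$, **Lemma 4.5** bounds its error by

$$138\max\{\eta,\Phi(x)\}+256\,rH\Lambda^2\Phi(x).$$

Here $rH\Lambda^2=O(H^7r^5)=O(H^8)$, as required.

If $L\le1$, we make no queries and output a member of $\mathcal H$ with least source error. It differs from the labeling $c\mapsto y_c\xi_c$ on source mass at most $2\eta$, and hence on target mass at most $2\eta+d$. Its expected error is thus at most $3\eta+d+\lambda$. In this case $4\Lambda x>1$, so $\lambda+d=\Phi(1)\le16\Lambda^2\Phi(x)$. ∎

**4.2 Discussion of Theorem 4.1:** Up to constant factors, $\Phi$ has three regimes.

| Distance between the pools | $\Phi(x)$ |
|---|---|
| $d\le\lambda x$ | $\lambda x^{1+\gamma}$ |
| $\lambda x\le d\le x$ | $d\,x^\gamma$ |
| $x\le d$ | $d^\gamma x$ |

In the first regime, a small $\lambda$ gives a better leading constant and a worse exponent. Fix $0<\lambda<\lambda'\le1/2$ and $\eta=d=0$, and let $\gamma'$ correspond to $\lambda'$. By **Theorem 4.2**, the ratio of the minimax error at $\lambda'$ to that at $\lambda$ is of order $x^{\gamma'-\gamma}$. This tends to zero as $x\to0$ within the stated range.

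The learner cannot obtain this advantage by adding its own noise to the source. The useful flips follow the clusters of $P^*$, which it does not know.

The reversal has limits. It may require a very large $q/k$. Also, for any fixed $d>0$ the third regime eventually takes over. The exponent then returns to one, and the source contributes the factor $d^\gamma$.

## 5 Lower Bounds on Synthetic Instances

We now prove the lower bound in **Theorem 4.1**. Throughout this section, $k\ge128$ and $4k\le q\le2^{k/8}$. It suffices to force each of the three terms separately, on average over a random choice of instance.

**5.1 Hidden paths:** We reuse the letters $K$ and $L$ for the dimensions of the construction. Let $K$ be the power of two in $(k/8,k/4]$, so that $K\ge32$. Let $L$ be the least integer with $K2^L\ge16q$, and put $\theta=2^{-L}$. Then

$$\theta>x/256,\qquad L\le5\log(1/x),\qquad 2^L<32q/K\le2^{k/8}.$$

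In particular, $L<K$. Let $G$ be the least power of two with $G\ge L$. Then $G$ divides $K$, and $G<2L$.

In our trees, the root has two children, the *core* and the *ballast*. The top $\log K+L$ levels of the core form a complete binary tree. The $K$ nodes lying $\log K$ levels below the core are *stems*. The $K2^L$ nodes lying $L$ levels below the stems are *sites*. The core has target mass $s$, which the sites share equally.

Partition the stems into groups of $G$. Independently in each group, with probability $1/2$, *mark* a uniformly random site. The pruning $P^*$ consists of:

* the ballast;
* each stem that has no marked site;
* each marked site, together with the $L$ siblings of the nodes on the path to it from its stem.

Thus $|P^*|\le1+K+LK/G\le k$. Marked sites have $y_c=-1$, and all other clusters have $y_c=+1$. No labels are corrupted.

For a site $u$, let $\rho_u$ be the probability, given that $u$ is marked, that all source points in its stem have label $+1$.

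**LEMMA 5.1.** *If $\rho_u\ge\rho$ for at least half of the sites, then every learner with expected budget $q$ has expected error at least $\rho s\theta/(16L)$.*

*Proof.* Fix a site $u$ in a stem $v$, and consider two disjoint events.

* $O_v$ is the event that the group of $v$ has no mark and $\xi_v=+1$. It has probability $(1-\lambda)/2\ge1/4$.
* $M_u$ is the event that $u$ is marked and all source points in $v$ have label $+1$. It has probability $\rho_u\theta/(2G)\le1/4$.

The labels outside $v$ have the same conditional law under both events. Inside $v$, the source labels are identical, and the target labels differ exactly on $u$. We can therefore couple the two runs of the learner so that they coincide unless a point of $u$ is queried.

Let $\pi_u$ be the probability, given $O_v$, that no point of $u$ is queried. When the runs coincide, each target point of $u$ is mislabeled in one of them. So the two conditional expected errors on $u$ sum to at least $\pi_u\mu(u)$. The unconditional expected error on $u$ is then at least $\Pr[M_u]\,\pi_u\,\mu(u)$.

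Since $\Pr[O_v]\ge1/4$ and the sites are disjoint,

$$\sum_u(1-\pi_u)\le4\sum_u\Pr[\text{a point of }u\text{ is queried}]\le4q\le K2^L/4.$$

Hence the sum of $\pi_u$ over the sites with $\rho_u\ge\rho$ is at least $K2^L/4$. The total expected error is at least

$$\frac{\rho\theta}{2G}\cdot\frac s{K2^L}\cdot\frac{K2^L}4\ge\frac{\rho s\theta}{16L}.\qquad∎$$

**5.2 The three terms:** A *pair* is a node whose children are one source point and one target point.

**Label disagreement.** Take a complete binary tree of depth $k$, and replace each leaf by a pair. Let the core be the left child of the root, so that $s=1/2$. Every node in a pruning of size at most $k$ is a union of pairs. The distance between the pools is therefore zero.

A marked site is hidden from the source exactly when its sign is flipped and the signs of its $L$ siblings are not. So $\rho_u=\lambda(1-\lambda)^L=\lambda\theta^\gamma$. **Lemma 5.1** gives

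$$\mathcal E\ge\frac{\lambda\theta^{1+\gamma}}{32L}=\Omega\!\left(\frac{\lambda x^{1+\gamma}}{\log(1/x)}\right).$$

**Domain distance.** Suppose that $d>0$. Let $t$ be the power of two in $(d/32,d/16]$, and set

$$j=\min\{L-1,\ \log(1/(2t))\},\qquad s=t2^j\le1/2.$$

A *block* is a complete binary tree of depth $L-j$ whose leaves are target points, except that its leftmost leaf is replaced by a pair. The core is a complete binary tree over $K2^j$ blocks. The ballast is any binary tree over $K2^j(1/s-1)$ further blocks.

Each block has mass $t/K$ in both domains. Two prunings of size at most $k$ cut into fewer than $2k$ blocks. Hence $\frac12d_{\mathcal H\Delta\mathcal H}\le2kt/K\le16t\le d$.

At least half of the sites contain no source point. For such a site, exactly $j+1$ siblings on its path contain source points: $j$ outside its block and one inside. So $\rho_u=(1-\lambda)^{j+1}\ge\frac122^{-\gamma j}$. Since $2^j=\frac12\min\{1/\theta,1/t\}$, we have

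$$\rho_us\theta\ge\tfrac12t\theta\,2^{(1-\gamma)j}\ge\tfrac14\min\{t\theta^\gamma,t^\gamma\theta\}.$$

**Lemma 5.1** now gives $\mathcal E=\Omega\big(\min\{dx^\gamma,d^\gamma x\}/\log(1/x)\big)$.

**Impurity.** Suppose that $\eta>0$. Take a sufficiently deep complete binary tree over pairs, with $P^*=\{\text{root}\}$. Fix a set $F$ of at least $2q$ target points with $\eta/2\le\mu(F)\le\eta$, and label its points by independent fair coins. In expectation, at least half of $F$ is never queried. Thus $\mathcal E\ge\eta/8$.

This completes the proof of **Theorem 4.1**. ∎

**5.3 What the speedup requires:** The improved exponent needs both directed queries and random flips.

**Uniform queries are not enough.** The analysis in [1] assumes that clusters are sampled in proportion to their size, which amounts to uniform sampling. Any learner that queries $q$ uniformly random target points has worst-case expected error at least $\lambda x/64$, even if $\eta=d=0$.

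The argument is the classical one of [13]. Let $\omega$ be the power of two in $(1/(4q),1/(2q)]$. Build the tree from $1/\omega$ complete trees of depth $k$ over pairs. Let $K$ of them form the core and be clusters with independent fair labels $y_c$. Let the rest form the ballast, which is one more cluster.

Each cluster in the core is unqueried with probability at least $1/2$. In that case, any prediction on it has conditional error at least $\lambda$. The total expected error is at least $K\omega\lambda/2\ge\lambda x/64$.

**Adversarial flips are not enough.** In the first instance of **Section 5.2**, let the adversary choose the signs so that every source label is $+1$. The proof of **Lemma 5.1** then applies with $\rho=1$ and gives error $\Omega(x/\log(1/x))$. This holds although $\eta=d=0$ and $\varepsilon^*_{\mathrm{ST}}\le\theta\le x$. The same bound applies to every learner that ignores the source labels.

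At $\lambda=1/2$ and $\eta=d=0$, we can therefore compare three learners. The source alone gives error $1/2$ in the worst case. Target queries alone give $\Omega(x/\log(1/x))$. Together they give $\Theta(x^2/\log(1/x))$.

## 6 Discussion and Conclusion

Under independent cluster flips, we have determined the minimax error of hierarchical active transfer learning up to logarithmic factors, for $k\ge128$ and $4k\le q\le2^{k/8}$. For pure clusters, matched pools and fixed $\lambda$, we have determined it up to constants. The need for similar labeling functions that [1] identifies in HATL does not extend to all learners in this model. Random disagreement reveals cluster boundaries, and at high accuracy those boundaries can be worth more than the labels.

Our guarantees are transductive, hold in expectation, and take the tree as given. The power of the logarithm in the general upper bound is unlikely to be optimal. It remains open to find the exact logarithmic factors when $d$ or $\eta$ is positive, and to handle flips that are correlated along the tree.

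## References

[1] D. Kale, M. Ghazvininejad, A. Ramakrishna, J. He, and Y. Liu. Hierarchical active transfer learning. In *SIAM International Conference on Data Mining (SDM)*, 2015.

[2] S. Dasgupta and D. Hsu. Hierarchical sampling for active learning. In *ICML*, 2008.

[3] J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. Wortman. Learning bounds for domain adaptation. In *NIPS*, 2007.

[4] S. Ben-David, T. Lu, T. Luu, and D. Pál. Impossibility theorems for domain adaptation. In *AISTATS*, 2010.

[5] S. Hanneke and S. Kpotufe. On the value of target data in transfer learning. In *NeurIPS*, 2019.

[6] S. Hanneke and L. Yang. Minimax analysis of active learning. *Journal of Machine Learning Research*, 16, 2015.

[7] D. Angluin, L. Becerra-Bonache, A. H. Dediu, and L. Reyzin. Learning finite automata using label queries. In *ALT*, 2009.

[8] Y. Freund, M. Kearns, D. Ron, R. Rubinfeld, R. E. Schapire, and L. Sellie. Efficient learning of typical finite automata from random walks. In *STOC*, 1993.

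[9] A. T. Kalai and S.-H. Teng. Decision trees are PAC-learnable from most product distributions: a smoothed analysis. arXiv:0812.0933, 2008.

[10] A. Guo, T. Sinha, D. Arvanitakis, V. Srinivas, A. Drlica-Wagner, A. P. Ji, and A. Vijayaraghavan. Regularized transport weights: a principled approach for active domain adaptation. arXiv:2611.39072, 2026.

[11] P. Xiang, L. Zhou, and Y. Yang. Synergistic learning in domain adaptation with a known link: a minimax understanding. arXiv:2610.15576, 2026.

[12] F. Vitale, A. Rajagopalan, and C. Gentile. Flattening a hierarchical clustering through active learning. In *NeurIPS*, 2019.

[13] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82(3), 1989.

## 7 Appendix

**7.1 Proof of Theorem 4.2:** Since $d=0$, every cluster has the same mass in both domains, so it contains both source and target points. Let $\widehat P$ consist of the maximal nodes on which $f_{\mathrm S}$ is constant. Since $\eta=0$, these nodes are unions of clusters, and $|\widehat P|\le k$.

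Let $L\ge0$ be the largest integer with $k2^{L+2}\le q$, and let $n=\lfloor q/2\rfloor\ge q/3$. In one batch, the learner queries:

* the owners of $0,1/n,\dots,(n-1)/n$;
* the set $\mathit{Probe}(v\cap\mathcal X_{\mathrm T},L,1)$ for each $v\in\widehat P$.

By **Lemma 4.1**, this takes at most $n+k2^{L+1}\le q$ queries. To label a target point, the learner finds the lowest node that contains both it and a queried point, and copies the label of such a queried point. This is correct on every cluster that contains a query. Every other cluster has target mass less than $1/n$.

Consider a node that is the union of exactly $j$ clusters. It can belong to $\widehat P$ only if their source labels all agree, which has probability at most $2(1-\lambda)^j$. In that case, **Lemma 4.1** shows that at most $\max\{0,j-L-1\}$ of its clusters contain no query. Distinct nodes with the same value of $j$ are disjoint, so there are at most $k/j$ of them. The expected error is therefore at most

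$$\frac1n\sum_{j\ge L+2}\frac kj\,(j-L-1)\cdot2(1-\lambda)^j\le\frac{6x\,(1-\lambda)^{L+2}}{\lambda^2(L+2)}.$$

The choice of $L$ gives $2^{-(L+2)}<2x$. Hence $(1-\lambda)^{L+2}\le2x^\gamma$ and $L+2\ge\log(1/x)-1\ge\frac12\log(1/x)$. This proves the upper bound. The matching lower bound is that of **Theorem 4.1**. ∎
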